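\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\setdef}[2]{\{#1 \; | \; #2\}}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\allowdisplaybreaks

\title{A Short Proof of Convergence and Non-Zeno Behavior for Agent-Supervisor Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the event-triggered optimization scheme of Srivastava, Cavraro, and Cort\'es stays feasible, decreases the cost, has a minimum inter-event time, and converges to the optimizer. One argument covers unconstrained and constrained problems. The inter-event time is the travel time of a single agent along a line, which an elementary integral bounds from below. Descent and convergence are two instances of one inequality. The proof uses no second derivatives and allows every gain. Explicit examples show that the bound on the inter-event time is attained, and that the original unconstrained bound needs correction for gains larger than one.
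\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{any} networks must minimize a sum of private costs plus a term that depends on all the agents and that only a supervisor can evaluate. Srivastava, Cavraro, and Cort\'es~\cite{SCC} let each agent run a projected gradient flow with the last broadcast gradient of the coupling term. An agent requests a new broadcast once its displacement reaches a fixed multiple of its speed. Their main result is that the requests are uniformly separated in time and that the network converges to the optimizer. Our purpose is to prove this more simply.

\emph{Literature Review:}
The closest work, and the only earlier proof we know of, is~\cite[Propositions IV.1, IV.2, V.1, and V.2]{SCC}. It follows the method of Tabuada~\cite{PT}, which is to differentiate the ratio of the two sides of the trigger and apply the Comparison Principle. A separate argument shows that the denominator does not vanish. With constraints, the denominator is not differentiable. The proof then restricts the gain, locates the regions where the projection saturates, and uses a set-valued derivative. Feasibility comes from an invariance theorem for projected dynamics~\cite{XW,Gao}.
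We also draw on the theory of the continuously updated flow, due to Antipin~\cite{Ant} and Bolte~\cite{Bol}; see~\cite{Cse,GDB} for later developments. Testing the projection inequality at the current state and at an optimizer is standard there, and the first of these tests is the descent computation in~\cite{SCC}, which we retain. Gradient descent with relative errors is also classical, cf.~\cite{Pol}.

\emph{Statement of Contributions:}
The simplification comes from looking only at the agent that makes the request, and from measuring its position backward from the point where it does so. There its speed $w$ is nonzero by definition, and the distance it has covered is a fixed multiple of~$w$. At distance $r$ from that point its speed was at most $w+Mr$, where $M$ is a Lipschitz constant. Integrating $dr/(w+Mr)$ gives a bound on the travel time in which $w$ cancels. This replaces the derivative of the ratio, the Comparison Principle, and the analysis of saturation, and makes a second proof for constrained problems unnecessary. The only outside tools are the projection inequality and basic facts about scalar differential equations. The argument also removes the restriction on the gain and yields the optimal constant. We recover every assertion of the four propositions except the unconstrained inter-event bound for gains larger than one, which is false as stated and which we replace by the sharp bound.

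\section{Preliminaries}\label{sec:prelims}

This section\footnote{We write $\|\cdot\|$ for the Euclidean norm and $\Pi_\Omega$ for the projection onto a nonempty closed convex set~$\Omega$. The minimum of the empty set is $\infty$. Time derivatives at triggering times are taken from the right. Statements and formulas of~\cite{SCC} are quoted from its arXiv version.}
records the two tools that we need.

\subsubsection*{Projections}
For all $u\in\real^n$ and $y\in\Omega$,
\begin{align}\label{eq:projection}
(\Pi_\Omega(u)-u)^\top(\Pi_\Omega(u)-y)\le 0 .
\end{align}

\subsubsection*{Motion on a Line}
Let $\phi:\real\to\real$ be locally Lipschitz and nonincreasing. By uniqueness, a solution of $\dot s=\phi(s)$ either is at rest or never meets a zero of~$\phi$. In the second case it moves in one direction with nonincreasing speed, so it exists for all future time. By separation of variables, the time it takes to go from $p$ to $q$ is $\int_p^q ds/\phi(s)$.

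\section{Problem Formulation}\label{sec:problem}

As in~\cite{SCC}, $n$ agents with scalar states aim to solve
\begin{align}\label{eq:problem}
\min_{x\in\X}\; f(x)+g(x),\qquad f(x)=\sum_{i=1}^n f_i(x_i),
\end{align}
where $\X=\prod_{i=1}^n\X_i$. The following hypotheses include both the unconstrained and the constrained setting of that paper.

\begin{assumption}\longthmtitle{Costs and constraints}\label{as:main}
The functions $f_i:\real\to\real$ and $g:\real^n\to\real$ are convex and differentiable, with locally Lipschitz gradients. Each $\X_i$ is a nonempty closed interval with endpoints $a_i\le b_i$, possibly infinite. Problem~\eqref{eq:problem} has a unique solution~$x^*$.
\end{assumption}

Fix an initial state $x^0\in\X$ and put
\begin{align*}
V(x)&=f(x)+g(x)-f(x^*)-g(x^*),\\
\F_0&=\setdef{x\in\X}{V(x)\le V(x^0)}.
\end{align*}
For each $\varepsilon>0$, the function $V$ has a lower bound $m_\varepsilon>0$ on the compact set $\setdef{x\in\X}{\|x-x^*\|=\varepsilon}$. By convexity,
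\begin{align}\label{eq:growth}
V(x)\ge \frac{m_\varepsilon}{\varepsilon}\|x-x^*\|
\quad\text{if } x\in\X,\ \|x-x^*\|\ge\varepsilon .
\end{align}
In particular, the convex set $\F_0$ is compact. Let $L$ be any Lipschitz constant of $\nabla g$ on $\F_0$, and let $H$ be any common Lipschitz constant of the $f_i'$ on the respective intervals $\setdef{x_i}{x\in\F_0}$.

The scheme has a gain $\lambda>0$ and a threshold $\sigma\in(0,1)$. Set $t_0=0$ and $x^k=x(t_k)$. On $[t_k,t_{k+1})$, agent $i$ follows $\dot x_i=v_i(x_i)$, where
\begin{align}\label{eq:dynamics}
v_i(s)=\Pi_{\X_i}\big(s-\lambda(f_i'(s)+\nabla_{x_i}g(x^k))\big)-s .
\end{align}
We suppress the dependence of $v_i$ on~$k$. The next broadcast takes place at the first request,
\begin{align}\label{eq:trigger}
t_{k+1}=\min_i\min\{t>t_k \;|\; &\lambda L|x_i-x_i^k| \notag\\
&=\sigma|v_i(x_i)|\ne0\}.
\end{align}
If $t_{k+1}=\infty$, there are no further broadcasts. For compact $\X$, these are the dynamics and trigger in~\cite[(14), (15)]{SCC}. For $\X=\real^n$, the projection is the identity and $\lambda$ cancels from~\eqref{eq:trigger}, which gives~\cite[(9), (10)]{SCC}.

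The result of~\cite{SCC} assumes twice continuously differentiable~$f_i$. It asserts feasibility, stability, and monotonicity of the cost for all $\lambda>0$. It further asserts convergence to $x^*$, with minimum inter-event time (MIET) at least
\begin{align}
\tau_{\rm u}&=\frac{1}{\lambda H}\log\Big(1+\frac{\sigma\lambda H}{L}\Big)
&&\text{if }\X=\real^n, \label{eq:tau_u}\\
\tau_{\rm c}&=\log\Big(1+\frac{\sigma}{\lambda L}\Big)
&&\text{if $\X$ is compact}. \label{eq:tau_c}
\end{align}
In the compact case, $L$ and $H$ are taken over all of $\X$, and convergence and~\eqref{eq:tau_c} are asserted for $\lambda H<1$.

\section{Event-Triggered Coordination With or Without Constraints}\label{sec:main}

Assumption~\ref{as:main} is in force throughout this section. Projection onto an interval clips its argument, so
\begin{align}\label{eq:clip}
v_i(s)=\max\big\{a_i-s,\ \min\{-\lambda z_i(s),\ b_i-s\}\big\},
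\end{align}
where $z_i(s)=f_i'(s)+\nabla_{x_i}g(x^k)$ and infinite entries are dropped. Maxima and minima preserve monotonicity and Lipschitz bounds. Hence $v_i$ is nonincreasing and locally Lipschitz, and each agent moves as described in Section~\ref{sec:prelims}. Moreover, on $\setdef{x_i}{x\in\F_0}$, the function $v_i$ has Lipschitz constant
\begin{align*}
M=\begin{cases}\lambda H&\text{if }\X=\real^n,\\ \max\{1,\lambda H\}&\text{otherwise}.\end{cases}
\end{align*}
We first describe what happens between two broadcasts.

\begin{proposition}\longthmtitle{Feasibility, descent, and stability}\label{prop:descent}
Let $\lambda>0$ and $x^k\in\F_0$. Then $t_{k+1}\in(t_k,\infty]$ is well defined. On $[t_k,t_{k+1})$, the state stays in $\F_0\subseteq\X$ and, for every $y\in\X$,
\begin{align}\label{eq:key}
\lambda\big(\dot V+V(x)-V(y)\big)+(1-\sigma)\|\dot x\|^2
\le 2\|\dot x\|\,\|x-y\| .
\end{align}
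Consequently, $f+g$ is nonincreasing along every trajectory starting in $\X$, and $x^*$ is stable.
\end{proposition}

\begin{IEEEproof}
An agent at rest makes no request, and both sides of its trigger vanish. For a moving agent, $v_i(x_i)$ keeps a strict sign. Since $v_i(a_i)\ge0\ge v_i(b_i)$ at finite endpoints, this agent never reaches the endpoint it moves toward. It also satisfies $\lambda L|x_i-x_i^k|<\sigma|v_i(x_i)|$ at $t_k$, and by continuity until its first request. Thus $t_{k+1}>t_k$ is well defined, and on $[t_k,t_{k+1})$ we have $x\in\X$ and $\lambda L\|x-x^k\|\le\sigma\|\dot x\|$.

Consider a time in this interval at which $x\in\F_0$. The error $e=\lambda(\nabla g(x)-\nabla g(x^k))$ then satisfies $\|e\|\le\sigma\|\dot x\|$. Since $x+\dot x=\Pi_\X(x-\lambda\nabla V(x)+e)$, inequality~\eqref{eq:projection} gives
\begin{align*}
\lambda\nabla V(x)^\top(\dot x+x-y)
&\le(e-\dot x)^\top(\dot x+x-y)\\
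&\le-(1-\sigma)\|\dot x\|^2+2\|\dot x\|\,\|x-y\| .
\end{align*}
This implies~\eqref{eq:key}, because $\nabla V(x)^\top(x-y)\ge V(x)-V(y)$.

If the state were ever outside $\F_0$, then $\dot V\ge0$ at the last earlier time at which it was in~$\F_0$. Taking $y=x$ in~\eqref{eq:key} would give $\dot x=0$ at that time, so the state would have stayed there, a contradiction. Hence~\eqref{eq:key} holds on the whole interval, and $y=x$ gives $\dot V\le0$. As $\F_0$ is closed, induction extends this to every~$k$. Finally, by~\eqref{eq:growth}, a trajectory with $V(x^0)<m_\varepsilon$ remains within $\varepsilon$ of $x^*$, which proves stability.
\end{IEEEproof}

It remains to show that the broadcasts do not accumulate and that the cost decreases to its optimal value.

\begin{proposition}\longthmtitle{Minimum inter-event time and convergence}\label{prop:zeno}
For all $\lambda>0$ and $x^0\in\X$, every inter-event time is at least
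\begin{align}\label{eq:tau}
\tau=\frac1M\log\Big(1+\frac{\sigma M}{\lambda L}\Big)>0,
\end{align}
read as $\sigma/(\lambda L)$ if $M=0$ and as $\infty$ if $L=0$. Moreover, the trajectory is defined for all $t\ge0$ and converges to~$x^*$.
\end{proposition}

\begin{IEEEproof}
Suppose agent $i$ makes a request at $t_{k+1}<\infty$, and let $w=|v_i(x_i^{k+1})|$. By~\eqref{eq:trigger}, both $w$ and $L$ are positive, and the agent has covered the distance $\sigma w/(\lambda L)$ since~$t_k$. At distance $r$ from $x_i^{k+1}$, its speed was at most $w+Mr$. Therefore
\begin{align}\label{eq:travel}
t_{k+1}-t_k\ge\int_0^{\sigma w/(\lambda L)}\frac{dr}{w+Mr}=\tau ,
\end{align}
and the trajectory is defined on $[0,\infty)$.

Since $V\ge0$ and $\dot V\le0$ on $[0,\infty)$, there is a sequence of times along which $\dot V\to0$. Along it, \eqref{eq:key} with $y=x$ gives $\dot x\to0$. As $\F_0$ is bounded, \eqref{eq:key} with $y=x^*$ then gives $V\to0$. By monotonicity, $V(x(t))\to0$ as $t\to\infty$, and $x(t)\to x^*$ follows from~\eqref{eq:growth}.
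\end{IEEEproof}

This completes the proof of the main result. The rest of the paper compares the constants and records some consequences.

\begin{remark}\longthmtitle{Comparison with the original bounds}\label{re:compare}
The Lipschitz constants and second-derivative bounds used in~\cite{SCC} are admissible choices of $L$ and~$H$. For compact $\X$ and $\lambda H<1$, we have $M=1$ and $\tau=\tau_{\rm c}$. Proposition~\ref{prop:zeno} also covers $\lambda H\ge1$, where~\cite{SCC} reports Zeno-free behavior in simulation. For $\X=\real^n$, it gives
\begin{align*}
\tau=\frac1{\lambda H}\log\Big(1+\frac{\sigma H}{L}\Big),
\end{align*}
which is at least $\tau_{\rm u}$ when $\lambda\le1$. When $\lambda>1$, the bound $\tau_{\rm u}$ is false, as Section~\ref{sec:examples} shows. The discrepancy arises in~\cite[(13)]{SCC}, whose first term omits the factor $\lambda$ in $\dot x_i=-\lambda z_i$. \hfill $\bullet$
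\end{remark}

\begin{remark}\longthmtitle{Rate of convergence}
Inequality~\eqref{eq:key} also gives a rate, through the averaging device used for discrete-time methods in~\cite{Nes,Jag}. Let $R=\max_{x\in\F_0}\|x-x^*\|$ and $\theta=2/(t+2)$. Adding the cases $y=x^*$ and $y=x$ with weights $\theta$ and $1-\theta$ yields
\begin{align*}
\lambda(\dot V+\theta V)\le2\theta R\|\dot x\|-(1-\sigma)\|\dot x\|^2\le\frac{\theta^2R^2}{1-\sigma}.
\end{align*}
Multiplying by $(t+2)^2$ and integrating, we obtain
\begin{align*}
V(x(t))\le\frac{4}{(t+2)^2}\Big(V(x^0)+\frac{R^2t}{\lambda(1-\sigma)}\Big).
\end{align*}
In view of~\eqref{eq:tau}, the cost is within $\varepsilon$ of its optimal value after $O(1/\varepsilon)$ time and $O(1/\varepsilon)$ broadcasts. \hfill $\bullet$
\end{remark}

\section{Examples}\label{sec:examples}

The following examples mark the limits of Proposition~\ref{prop:zeno}. In all of them, $n=1$, $x^0=1$, and $g(s)=Ls^2/2$ with $L>0$.

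\subsubsection*{Sharpness Without Constraints}
Let $\X=\real$ and $f(s)=Hs^2/2$ with $H>0$. Then $v_1(s)=-\lambda(Hs+Lx^k)$, and the next request occurs at
\begin{align*}
x^{k+1}=\frac{(1-\sigma)L}{L+\sigma H}\,x^k\in(0,x^k).
\end{align*}
The speed at $x^{k+1}+r$ is exactly $w+\lambda Hr$. Hence~\eqref{eq:travel} is an equality and every inter-event time equals $\tau$, which is smaller than $\tau_{\rm u}$ whenever $\lambda>1$. For instance, $L=H=1$, $\sigma=1/2$, and $\lambda=2$ give inter-event times of $\frac12\log\frac32$, whereas $\tau_{\rm u}=\frac12\log2$.

\subsubsection*{Sharpness With Constraints}
If $\lambda H\ge1$, use the same costs on $\X=[-b,b]$ with $b=1+\lambda(H+L)$. The projection is inactive along the trajectory and $M=\lambda H$, so equality persists. If $\lambda H<1$, take $\X=[0,1]$ and $f(s)=Hs^2/2+s/\lambda$. Then $v_1(s)=-s$ on $\X$ and $x^{k+1}=\lambda Lx^k/(\lambda L+\sigma)$. The speed at $x^{k+1}+r$ is $w+r$ and $M=1$, so~\eqref{eq:travel} is again an equality.

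\subsubsection*{Zeno Behavior Without Lipschitz Gradients}
It is suggested in~\cite[Remark 2]{SCC} that continuous differentiability of the $f_i$ might suffice. We have shown that locally Lipschitz derivatives suffice, but continuous derivatives do not. Take $\X=\real$, $\lambda=L=1$, and $f(s)=\frac23|s|^{3/2}$. For $x^k>0$, the state moves toward $0$ with speed $\sqrt s+x^k$ at position $s>0$. The expression $x^k-s-\sigma(\sqrt s+x^k)$ is negative at $s=x^k$ and positive at $s=0$, so a request occurs at some $x^{k+1}\in(0,x^k)$. There are thus infinitely many requests, and all of them occur by time $\int_0^1ds/\sqrt s=2$.

\section{Conclusions and Future Work}

We have derived the guarantees of the agent-supervisor scheme of~\cite{SCC} from the inequality~\eqref{eq:key} and the travel-time estimate~\eqref{eq:travel}. The proof is the same with and without constraints, holds for every gain, and gives the best possible MIET in terms of $\lambda$, $\sigma$, $L$, and~$H$. It uses the fact that each broadcast refreshes the information of all the agents at once. A natural next step is to see whether the argument adapts to the asynchronous updates and coupled constraints proposed for study in~\cite{SCC}.

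\end{document}
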